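# Predicting with Proxies of Proxies: The Sample Complexity of Repeated Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense regression model with $d$ features can be learned from about $s\log(d/s)$ observations if an accurate proxy model differs from it in only $s$ coefficients. Often, however, the proxy is itself short of data and must borrow from a proxy of its own. We ask whether the exponential saving survives repetition. Sites in a network hold $n$ observations each, neighbors differ in at most $s$ coefficients, and distant sites may share no coefficient at all. When the feature covariances are well conditioned but unknown and site-specific, we prove that learning a designated site's model on a chain takes
$$n=s\cdot\exp\Big(\Theta\big(\sqrt{\log (d/s)}\big)\Big)$$
observations per site. The lower bound applies to all estimators. The upper bound is attained in polynomial time on every connected network with at least $d/s$ sites, and the two exponents agree within a factor of two for every condition number. Knowing the covariances restores the exponential saving: the minimax error on a chain is then $(1+o(1))\,\sigma^2 s\log^2(d/s)/n$. Finally, passing sparse corrections from site to site requires nearly $\sqrt{sd}$ observations per site.

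## 1. Introduction

Bastani (2021) showed that a data-rich proxy task can make a small "gold" sample go a long way. Both regression vectors may be dense. If their difference is $s$-sparse, a LASSO correction of the proxy model needs a number of gold observations that is only polylogarithmic in the dimension $d$. That paper closes by asking how to learn from many noisy proxies that are each biased in their own way. In the following two settings there are many proxies, none is data-rich, and most are far from the gold task.

**Example 1 (Model Maintenance).** A platform updates a purchase model every week with a small batch of labels. Only a few effects change in any week, so last week's model is a good proxy. But that model was obtained from the one before it, and over time every coefficient changes. The mix of customers changes too.

**Example 2 (Hospital Networks).** Each of many small hospitals needs its own risk score. Two hospitals that share staff or software differ in a few coding practices, while unrelated hospitals may differ in all of them. Each serves a different population.

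Without noise, one can recover each sparse difference exactly and move on to the next site. With noise, each site inherits its proxy's errors. How much data does each site need so that these errors stay bounded?

Let $\kappa>1$ bound the condition number of the feature covariances, and put
$$L=d/s,\qquad A=\frac{(\kappa+1)^2}{4\kappa}.$$
We show that the required number $n^*$ of observations per site on a chain satisfies, as $L\to\infty$,
$$s\,e^{(1/\sqrt2-o(1))\sqrt{\log A\,\log L}}\ \le\ n^*\ \le\ s\,e^{(\sqrt2+o(1))\sqrt{\log A\,\log L}}.\tag{1}$$
A dense model can therefore be maintained indefinitely at a cost of $d^{o(1)}$ labels per changed coefficient. No method achieves a cost that is polylogarithmic in $L$, even with all the raw data and unlimited computation.

### 1.1. How Errors Compound

A large number of small changes cannot be located, and they leave behind an error $r$. Suppose that a further change $h$ occurs on far fewer coordinates. A rank-two perturbation of the covariance, coupling $r$ with $h$, can make the newly changed features independent of the response. Detecting this perturbation requires locating $r$. Thus $h$ stays hidden, and it can be large enough that $\|r+h\|_2^2=A\|r\|_2^2$.

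The enlarged error can then hide a still larger change. Each round shortens the time scale by a factor of about $n/s$, so the number of rounds is of order $\log L/\log(n/s)$. Balancing the resulting amplification against an initial error of order $s/n$ gives the scale in (1). Our estimator follows the same time scales, and loses essentially the same factor $A$ on each.

### 1.2. Other Related Work

Li et al. (2022) transfer to a sparse target from sources that are each close to it. Guo et al. (2026) study a sequential version in which past tasks are close to the current one and share its covariance. Xu and Bastani (2021) and Huang et al. (2023) allow $T$ dense vectors that all lie within $s$ coordinates of a common center. The latter obtain the optimal rate $\sigma^2(s/n+d/(nT))$ up to logarithms, with a main theorem for $n\gtrsim d\log d$. In our terms these models are stars, in which every proxy is one step from the gold site.

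The closest model is that of Richards et al. (2021), who place sparse differences on the edges of a graph with a sparse root. Their guarantee for joint estimation under noise requires order $T^2s\log d$ observations at each of the non-root nodes. Our requirement does not grow with $T$, and no vector need be sparse. Campagne et al. (2026) propagate models along a tree under a training budget, and Gao and Wang (2022) locate sparse changes in a dense regression.

Online learning bounds the cumulative loss under drift (Herbster and Warmuth 2001), sometimes using Haar expansions as we do (Zhang et al. 2023). The effect in (1) concerns a designated site and disappears on averaging over sites (Section 4.7).

We use several known ideas. Hard thresholding with a relaxed sparsity level is due to Jain et al. (2014), and we use it in the form given by Liu and Barber (2020). Perturbing a covariance together with a regression vector is familiar from lower bounds for confidence intervals (Cai and Guo 2017). The new step here is to make such perturbations compound over many scales. Theorem 1 adapts communication arguments of Shamir (2014) and Acharya et al. (2023). Theorem 4 combines debiasing with a known covariance (Javanmard and Montanari 2018) and nested confidence intervals (Goldenshluger and Nemirovski 1997).

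### 1.3. Contributions

1. *Sample complexity:* We prove (1), through a polynomial-time estimator for arbitrary networks (Theorem 2) and a lower bound for all estimators (Theorem 3).
2. *Known covariances:* We find the minimax error on a chain, including its leading constant (Theorem 4).
3. *Baselines:* We show that every method that relays short corrections has a cost polynomial in $d$ (Theorem 1).

## 2. Problem Formulation

*Preliminaries:* The sites $[T]=\{1,\dots,T\}$ are the vertices of a known connected graph. Site 1 is the gold site, and sites are numbered in order of nondecreasing distance from it. The *chain* is the path $1-2-\cdots-T$. We write $\ell=\log(eL)$ and assume $L\ge 2$. The letters $C,c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

*Data:* Site $t$ holds $n$ observations from
$$y=x^\top\beta_t^*+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma_t),\qquad \varepsilon\sim\mathcal N(0,\sigma^2).$$
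All feature vectors and noise variables are independent. The $\Sigma_t$ are unknown unless stated otherwise.

*Evaluation:* The error $R(\hat\beta)$ of an estimator is the smallest $R$ such that
$$\Pr\big[\|\hat\beta-\beta_1^*\|_2^2\le R\big]\ge 3/4$$
for all parameters satisfying the assumptions below. The minimax error is $R^*=\inf_{\hat\beta}R(\hat\beta)$.

### 2.1. Assumptions

**Assumption 1 (Sparse Bias).** $\|\beta_t^*-\beta_{t'}^*\|_0\le s$ for every edge $\{t,t'\}$.

**Assumption 2 (Conditioning).** $I\preceq\Sigma_t\preceq\kappa I$ for all $t$, where $\kappa>1$ is fixed.

**Assumption 3 (Bounded).** $\|\beta_t^*\|_2\le b$ for all $t$, where $b\ge\sigma d$.

The bound $b$ enters only the running time, and does so logarithmically. Our lower bounds are built on a long chain whose far sites have $\beta^*_t=0$. They hold for every $T$, because shortening a chain only discards data.

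## 3. Baseline Estimators

The obvious approach is to iterate the joint estimator of Bastani (2021): each site fits a LASSO correction to the model it receives and publishes that correction. We analyze a larger class of methods.

A *$B$-bit relay* on the chain is a protocol in which sites $T,T-1,\dots,2$ speak once each, in that order. Each publishes $B$ bits computed from its own data and all earlier messages. The gold site then forms an estimate from all the messages and its own data.

**Theorem 1 (Relays).** *Let $L\ge C$ and $n\ge\log d$. Even if it is known that $\Sigma_t=I$ for all $t$, every $B$-bit relay satisfies*
$$R(\hat\beta)\ \ge\ c\,\sigma^2\min\Big\{1,\ \frac{sd}{n(B+s)\log d}\Big\}.$$

The proof is given in Appendix A. A LASSO correction has at most $n$ nonzero entries. Recording it with $O(\log d)$ bits per entry gives $B=O(n\log d)$. For $n\ge s$, the iterated joint estimator therefore needs $n\gtrsim\sqrt{sd}/\log d$ to reach a small constant multiple of $\sigma^2$, however it is tuned.

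## 4. Telescoping Estimator

### 4.1. Definition

Let $W$ be a power of two. The *window* $[W]$ induces a connected subgraph. Write $\operatorname{rad}(W)\le W$ for the distance from site $W$ to the gold site. The vertices of any connected graph can be arranged in a line so that consecutive vertices are at distance at most three (Sekanina 1960), and such an arrangement can be computed from a spanning tree. Fix one for each window.

A *profile* is a list $v=(v_t)_{t\in[W]}$ of vectors in $\mathbb R^d$. We use the inner product $\langle v,w\rangle=W^{-1}\sum_t v_t^\top w_t$ and its norm $\|\cdot\|$, and identify a vector with a constant profile.

The Haar functions on the line are the constant function and, for each dyadic interval of length at least two, the function equal to $+1$ on its left half and $-1$ on its right half. They are orthogonal. Let $I_\psi$ be the support of the Haar function $\psi$. Every profile has a unique expansion $v_t=\sum_\psi\psi(t)v^\psi$ with $v^\psi\in\mathbb R^d$. Define
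$$\mathcal M(q)=\big\{v:\ \|v^\psi\|_0\le q|I_\psi|\ \text{ for all }\psi\big\}.$$
The projection $P_q$ onto $\mathcal M(q)$ keeps the $q|I_\psi|$ entries of each $v^\psi$ that are largest in magnitude.

A *schedule* is a sequence of powers of two $1=W_0<\dots<W_m\le\min\{T,L\}$. Set
$$q_m=3s+\lceil d/W_m\rceil,\qquad q_i=3s+\lceil s\operatorname{rad}(W_{i+1})/W_i\rceil\quad(i<m),$$
$$\gamma=\frac1{4(m+1)},\quad \omega=\lceil\kappa^2/\gamma^2\rceil,\quad K_0=\lceil2\kappa\log(2b\sqrt n/\sigma)\rceil,\quad K_1=\lceil\kappa/\gamma\rceil.$$
Split each site's data into $m+1$ folds of size $N=\lfloor n/(m+1)\rfloor$. Take $M_t=I$, or $M_t=\Sigma_t^{-1}$ if the covariances are known. Start from the offset $\bar\beta=0$. For stages $i=m,m-1,\dots,0$, carry out two steps on a fresh fold $(X_t,Y_t)$.

**Step 1 (Fit the window $[W_i]$).** Starting from $v^0=0$, iterate
$$v^{k+1}=P_{\omega q_i}\big(v^k+g(v^k)/\kappa\big),\qquad g(v)_t=\tfrac1N M_tX_t^\top\big(Y_t-X_t(\bar\beta+v_t)\big).$$
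Let $\hat v$ be the average of $v^{K_0+1},\dots,v^{K_0+K_1}$. The fit at site $t$ is $\bar\beta+\hat v_t$.

**Step 2 (Pass on one model).** Draw $\tau_i$ uniformly from $[W_i]$, and replace $\bar\beta$ by the fit at $\tau_i$.

The final offset is the estimator $\hat\beta_{tel}$. Its running time is polynomial in $n$, $d$ and $\log(b/\sigma)$. Sites share gradients and never need to pool their raw data.

### 4.2. Main Result

**Theorem 2 (Telescoping Estimator).** *For any connected network and any schedule, let*
$$H=(m+1)^5\,\ell^3\max_{0\le i\le m}A^iq_i.$$
*If $n\ge CH$, then $R(\hat\beta_{tel})\le C\sigma^2H/n$. If the covariances are known, the same holds with $A$ replaced by $1$.*

**Corollary 1 (Network Geometry).** *The schedule can be chosen so that:*

(a) *on every connected network with $T\ge L$, $\ H\le Cs\,\ell^6e^{\sqrt{2\log A\log L}}$;*

(b) *if $T\ge L$ and $\operatorname{rad}(W)=O(W^\alpha)$ for a fixed $\alpha\in(0,1)$, as on a square grid, then $H=O(s\,\ell^{O(1)})$;*

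(c) *on a star centered at the gold site, $H\le C\ell^3(s+d/T)$.*

The super-polylogarithmic factor in part (a) is necessary.

**Theorem 3 (Lower Bound).** *On a chain, if $L\ge C$ and $n\ge s$, then*
$$R^*\ \ge\ c\,\frac{\sigma^2s}{n}\,\exp\left(\frac{\log A\,\log L}{2\log\big(C(n/s)\log L\big)}\right).$$

**Corollary 2 (Sample Complexity).** *Fix $\delta>0$ and let $L\to\infty$. If $n\le s\,e^{(1/\sqrt2-\delta)\sqrt{\log A\log L}}$, then $R^*/\sigma^2\to\infty$ on the chain. If $n\ge s\,e^{(\sqrt2+\delta)\sqrt{\log A\log L}}$, then $R(\hat\beta_{tel})/\sigma^2\to0$ on every connected network with $T\ge L$.*

This follows by substituting into Theorem 3 and Corollary 1(a), since $R^*$ is nonincreasing in $n$. It proves (1) for any target error that is a fixed multiple of $\sigma^2$.

### 4.3. Comparison with Baselines

| Method | Observations per site | Bound type |
|---|---|---|
| Gold data alone | $d$ | Lower (classical) |
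| Relay of LASSO corrections | $\sqrt{sd}/\log d$ | Lower |
| Any estimator, unknown covariances | $s\,e^{\sqrt{(1/2)\log A\log L}}$ | Lower |
| Telescoping, unknown covariances | $s\,e^{\sqrt{2\log A\log L}}$ | Upper |
| Telescoping, known covariances | $s\log^8L$ | Upper |

*Table 1. Data needed on a long chain for an error that is a small constant multiple of $\sigma^2$. Constants and lower-order terms in exponents are omitted. The last row uses $W_i=2^i$.*

With $n=s\operatorname{polylog}L$, a single transfer from an exact proxy can have vanishing error. At the same sample size, Theorem 3 shows that repeated transfer has error at least $\sigma^2L^{\Omega(1/\log\log L)}$.

### 4.4. Proof of Theorem 2

Fix a stage $i$, condition on the preceding stages, and write $W=W_i$. Define block-diagonal operators $S,\hat S$ and a profile $\xi$ by
$$S_t=M_t\Sigma_t,\qquad \hat S_t=M_tX_t^\top X_t/N,\qquad \xi_t=M_tX_t^\top\varepsilon_t/N.$$
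For either choice of $M_t$, the operator $S$ is symmetric and $I\preceq S\preceq\kappa I$.

If $i<m$, let $r=\beta^*_{\tau_{i+1}}-\bar\beta$ be the inherited error, and let $v_t^*=\beta_t^*-\beta^*_{\tau_{i+1}}$. If $i=m$, let $r=0$ and $v_t^*=\beta_t^*$. In both cases $\|v^*\|\le2b$, and
$$\beta_t^*=\bar\beta+r+v_t^*,\qquad g(v)=\hat S(v^*-v+r)+\xi.$$

We claim that $v^*\in\mathcal M(q_i)$. A nonconstant Haar coefficient vanishes in every coordinate that is constant on $I_\psi$, and at most $3s|I_\psi|$ coordinates vary there. The constant coefficient has at most $s\operatorname{rad}(W_{i+1})+sW$ nonzero entries if $i<m$, and at most $d$ if $i=m$. This proves the claim.

The next two lemmas are proved in Appendix B.

**Lemma 1.** *Let $q\ge s$ be an integer and $N\ge q\ell$. With probability at least $1-e^{-5\ell}$, all $v,w\in\mathcal M(q)$ satisfy*
$$\big|\langle w,(\hat S-S)(v+r)+\xi\rangle\big|\le C\sqrt{q\ell^3/N}\,\big(\|v\|+\|r\|+\sigma\big)\|w\|.$$

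**Lemma 2 (Liu and Barber 2020).** *If $v\in\mathcal M(q)$, $z$ is any profile and $z^+=P_{\omega q}z$, then $\langle z-z^+,v-z^+\rangle\le\|v-z^+\|^2/(2\sqrt\omega)$.*

Apply Lemma 1 with $q=(\omega+1)q_i$, and call the resulting event $\mathcal J_i$. The prefactor in the lemma is at most
$$\eta_i:=C_0\sqrt{q_i\ell^3/(\gamma^2N)}$$
for a large constant $C_0\ge 1$. The condition $n\ge CH$ ensures both $N\ge q\ell$ and $\eta_i\le\gamma$.

**Lemma 3 (One Stage).** *On $\mathcal J_i$, the error profile $e=r+v^*-\hat v$ satisfies*
$$\|e\|\le(\sqrt A+C\gamma)\|r\|+C\eta_i\sigma.$$
*If $S=I$, then $A$ may be replaced by $1$.*

*Proof.* Write $\eta=\eta_i$, $\Delta_k=v^*-v^k\in\mathcal M((\omega+1)q_i)$ and $D=\kappa I-S$. Lemma 2 gives
$$\langle\kappa(\Delta_{k+1}-\Delta_k)+g(v^k),\Delta_{k+1}\rangle\le\gamma\|\Delta_{k+1}\|^2.$$
Using $\mathcal J_i$ to replace $g(v^k)$ by $S(\Delta_k+r)$, we get
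$$\langle D(\Delta_{k+1}-\Delta_k),\Delta_{k+1}\rangle+\langle S(\Delta_{k+1}+r),\Delta_{k+1}\rangle\le\big(\gamma\|\Delta_{k+1}\|+\gamma\|\Delta_k\|+\gamma\|r\|+\eta\sigma\big)\|\Delta_{k+1}\|.\tag2$$
Since $D+S=\kappa I$ and $0\preceq D\preceq(\kappa-1)I$, it follows that
$$(\kappa-\gamma)\|\Delta_{k+1}\|\le(\kappa-1+\gamma)\|\Delta_k\|+(\kappa+\gamma)\|r\|+\eta\sigma.$$
This recursion contracts by a factor of at most $1-1/(2\kappa)$. Since $\|\Delta_0\|\le 2b$ and $\eta\ge n^{-1/2}$, we obtain
$$\|\Delta_k\|\le U:=3\kappa(\|r\|+\eta\sigma)\qquad\text{for all }k\ge K_0.$$

We now sharpen the constant. The first term of (2) is at least $\frac12\langle D\Delta_{k+1},\Delta_{k+1}\rangle-\frac12\langle D\Delta_k,\Delta_k\rangle$, which telescopes. The second term is convex in $\Delta_{k+1}$. Averaging (2) over the last $K_1$ iterations therefore gives
$$\langle Se,e-r\rangle\le(4\gamma U+\eta\sigma)U.\tag3$$
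From $(S-I)(\kappa I-S)\succeq0$ we have $\|Se\|^2+\kappa\|e\|^2\le(\kappa+1)\langle Se,e\rangle$. This yields Kantorovich's inequality,
$$\|Se\|\,\|e\|\le\sqrt A\,\langle Se,e\rangle,$$
which holds with $A$ replaced by $1$ when $S=I$.

We may assume $\|e\|\ge\sqrt A\|r\|+\eta\sigma$, so that $\|e\|\ge U/(3\kappa)$. Then
$$\langle Se,e-r\rangle\ge\langle Se,e\rangle\Big(1-\frac{\sqrt A\|r\|}{\|e\|}\Big)\ge\|e\|\big(\|e\|-\sqrt A\|r\|\big).$$
Together with (3), this gives $\|e\|-\sqrt A\|r\|\le3\kappa(4\gamma U+\eta\sigma)$. ∎

*Proof of Theorem 2.* Let $e^{(i)}$ be the error profile of stage $i$, and set
$$z_i^2=\mathbb E\big[\|e^{(i)}\|^2\mathbf 1\{\mathcal J_m\cap\dots\cap\mathcal J_i\}\big],\qquad z_{m+1}=0.$$
Because $\tau_{i+1}$ is uniform, the mean of $\|r\|^2$ over $\tau_{i+1}$ equals $\|e^{(i+1)}\|^2$. Lemma 3 and Minkowski's inequality give
$$z_i\le(\sqrt A+C\gamma)z_{i+1}+C\eta_i\sigma.$$
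Since $\gamma m\le1/4$ and $\eta_j^2\le C(m+1)^3q_j\ell^3/n$, for every $i$ we have
$$z_i^2\le C\sigma^2\Big(\sum_{j\ge i}A^{(j-i)/2}\eta_j\Big)^2\le C\sigma^2H/n.\tag4$$
Some $\mathcal J_i$ fails with probability at most $(m+1)e^{-5\ell}\le 2\ell e^{-5\ell}\le1/8$. Markov's inequality applied to (4) with $i=0$ completes the proof. ∎

*Proof of Corollary 1.* Let the largest window be the largest power of two not exceeding $\min\{T,L\}$. When $T\ge L$, this gives $q_m\le5s$.

(a) Put $\bar m=\lceil\sqrt{2\log L/\log A}\rceil$. Take $\log_2(W_{i+1}/W_i)=\lceil(\bar m-i)\log_2A\rceil$, shortening the last step so as to end at the largest window. The prescribed steps for $i<\bar m$ sum to at least $\log_2L$, so $m\le\bar m$. Also $A^iq_i\le5sA^{\bar m}$ for all $i$.

(b) Take $\log_2W_{i+1}=\lfloor\alpha^{-1}\log_2W_i\rfloor+1$, again shortening the last step. Then $q_i=O(s)$ and $m=O(\log\ell)$.

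(c) Take $m=1$. ∎

### 4.5. Proof of Theorem 3

Let $\mu=2\kappa/(\kappa+1)$. The following covariance hides a change $h$ behind an older error $r$.

**Lemma 4 (Masking).** *Let $r\neq0$ and $h$ be orthogonal, with $\phi:=\|h\|_2/\|r\|_2\le\sqrt{A-1}$. Define*
$$\Sigma[r,h]=\mu\Big(I+\frac{2\phi^2rr^\top-rh^\top-hr^\top}{\|r\|_2^2}\Big).$$
*Then $I\preceq\Sigma[r,h]\preceq\kappa I$ and $\Sigma[r,h](r+h)=\mu(1+\phi^2)r$.*

*Proof.* The identity follows by multiplication. The eigenvalues other than $\mu$ are $\mu/(1\pm\phi/\sqrt{1+\phi^2})$. They lie in $[1,\kappa]$, because $\phi/\sqrt{1+\phi^2}\le\sqrt{1-1/A}=(\kappa-1)/(\kappa+1)$. ∎

We also need a Gaussian computation, proved in Appendix B.

**Lemma 5.** *Let $u,u'$ be unit vectors, each orthogonal to both $p$ and $p'$, and let $a\ge0$. Suppose that*
$$\Gamma=I+auu^\top+up^\top+pu^\top,\qquad\Gamma'=I+au'u'^\top+u'p'^\top+p'u'^\top$$
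*are positive definite. Let $f,f'$ be the densities of $\mathcal N(0,\Gamma),\mathcal N(0,\Gamma')$ relative to $\mathcal N(0,I)$. If $\chi:=|u^\top u'|\,(a+|p^\top p'|)<1$, then $\mathbb E_{\mathcal N(0,I)}[ff']\le1/(1-\chi)$.*

*Proof of Theorem 3.* **Construction.** Put
$$\Lambda=8A\log L,\qquad\theta=\lceil32A\Lambda n/s\rceil,$$
and let $m\ge0$ be the largest integer with $2\theta^m\le\sqrt L$. Moving toward the gold site, take consecutive blocks $0,1,\dots,m$, where block $i$ has $T_i=\theta^{m-i}$ sites. Block $m$ is the gold site alone. All sites before block 0 have coefficient vector zero and covariance $\mu I$.

Each site in these blocks adds $s$ changes to its predecessor's vector. There are at most $s\sqrt L$ changes in total. Give each change its own group of $G=\lfloor\sqrt L\rfloor$ coordinates, and place it at an independent uniform location in that group. All changes in block $i$ have the same size $\alpha_i>0$.

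Let $h_i$ be the sum of the changes in block $i$, and let $r_i=h_0+\dots+h_{i-1}$. Choose the sizes so that
$$\|h_0\|_2^2=R_0:=\frac{\sigma^2s}{4\mu n},\qquad\|h_i\|_2^2=(A-1)\|r_i\|_2^2=(A-1)A^{i-1}R_0\quad(i\ge1).$$
Sites in block 0 have covariance $\mu I$. A site in block $i\ge1$ has $\beta_t^*=r_i+h$, where $h$ is the part of $h_i$ introduced so far. We give it covariance $\Sigma[r_i,h]$. Since $A^m\le\theta^m\le\sqrt L$, all three assumptions hold.

**Reference law.** The response variance $\nu_t=\sigma^2+\mu\|\beta_t^*\|_2^2$ does not depend on the locations, and $\nu_t\le L\sigma^2$. Let $Q$ be the law under which, in each observation at site $t$, $x\sim\mathcal N(0,\mu I)$ and $y\sim\mathcal N(0,\nu_t)$ are independent.

Under the true law, the standardized observation $z=(x/\sqrt\mu,\,y/\sqrt{\nu_t})$ has a covariance $\Gamma$ of the form in Lemma 5. In block 0,
$$u=\big(\beta_t^*/\|\beta_t^*\|_2,\ 0\big),\qquad p=\big(0,\ \sqrt{\mu/\nu_t}\,\|\beta_t^*\|_2\big),\qquad a=0.$$
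In block $i\ge1$, Lemma 4 gives
$$u=\big(r_i/\|r_i\|_2,\ 0\big),\qquad p=\Big(-h/\|r_i\|_2,\ \sqrt{(1+\phi^2)(1-\sigma^2/\nu_t)}\Big),\qquad a=2\phi^2.$$
In the latter case, $a+\|p\|_2^2\le4A$ and
$$\det\Gamma=1+a-\|p\|_2^2=(1+\phi^2)\sigma^2/\nu_t\ge1/L.$$
For any two draws of the locations, the orthogonality required by Lemma 5 holds because the groups are disjoint.

**Truncation.** Given the locations, let $F_i$ be the likelihood ratio of block $i$ relative to $Q$. For $i\ge1$, each observation contributes at most $\frac12\|\Pi z\|_2^2+\frac12\log L$ to $\log F_i$, where $\Pi$ projects onto the span of $u$ and $p$. Under the true law, $\mathbb E\|\Pi z\|_2^2=2+a\le2A$. By Markov's inequality,
$$\Pr[F_i>e^{\Lambda nT_i}]\le 2A/\Lambda=1/(4\log L).$$
Set $\tilde F_0=F_0$ and $\tilde F_i=F_i\mathbf 1\{F_i\le e^{\Lambda nT_i}\}$ for $i\ge1$. As $m\le\log L$, these truncations together remove probability at most $1/4$.

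**Second moment.** Consider two draws of the locations, and let $O_j$ count the changes in block $j$ on which they agree.

In block 0, the quantity $\chi$ of Lemma 5 is at most $\mu\alpha_0^2O_0/\sigma^2=O_0/(4nT_0)\le1/4$. Using $1/(1-\chi)\le e^{2\chi}$ for each of the $nT_0$ observations,
$$\mathbb E_Q[\tilde F_0\tilde F_0']\le e^{O_0/2}.$$

In block $i\ge1$, the overlap $\rho_i=u^\top u'$ satisfies
$$0\le\rho_i=\sum_{j<i}\frac{\alpha_j^2O_j}{\|r_i\|_2^2}\le\sum_{j<i}\frac{O_j}{sT_j}.$$
If $\rho_i\le1/(8A)$, Lemma 5 gives $\mathbb E_Q[\tilde F_i\tilde F_i']\le e^{8AnT_i\rho_i}$. Otherwise, truncation gives $\mathbb E_Q[\tilde F_i\tilde F_i']\le e^{\Lambda nT_i}$. In both cases,
$$\mathbb E_Q[\tilde F_i\tilde F_i']\le e^{8A\Lambda nT_i\rho_i}.$$
Since $\sum_{i>j}T_i\le2T_j/\theta$, the total coefficient of $O_j$ from later blocks is at most $16A\Lambda n/(s\theta)\le1/2$. The blocks are independent under $Q$, so
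$$\mathbb E_Q\prod_{i=0}^m\tilde F_i\tilde F_i'\le\exp\Big(\sum_{j=0}^mO_j\Big).$$

Now fix the $s$ locations $J$ of block $m$. Let $\bar F_J$ be the average of $\prod_i\tilde F_i$ over all other locations. In computing $\mathbb E_Q\bar F_J^2$ we have $O_m=s$, while $\sum_{j<m}O_j$ is binomial with at most $s\sqrt L$ trials and success probability $1/G$. Hence
$$\mathbb E_Q\bar F_J^2\le\exp\big(s+(e-1)s\sqrt L/G\big)\le e^{3s}.\tag5$$

**Conclusion.** Given an estimator, guess each location in $J$ by the largest entry of $\hat\beta$ in its group. Under $Q$ the data are independent of $J$, so at least $s/2$ guesses are correct with probability at most $2^sG^{-s/2}$. By (5) and Cauchy–Schwarz, the same event has true probability at most
$$\tfrac14+\big(2e^3/\sqrt G\big)^{s/2}\le\tfrac12$$
when $L\ge C$. Each wrong guess contributes at least $\alpha_m^2/2$ to the squared error. Therefore
$$R^*\ge s\alpha_m^2/4\ge cA^m\sigma^2s/n.$$
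Finally, the maximality of $m$ gives $m\ge\log L/(2\log\theta)-2$. ∎

### 4.6. Known Covariances

The proof above depends on the covariances being unknown. When they are known, errors from different scales add instead of multiplying.

**Theorem 4 (Exact Minimax Error).** *Suppose the $\Sigma_t$ are known. Let $L\to\infty$ with $T\ge L$ and $n\ge s\log^{10}L$. On the chain,*
$$R^*=(1+o(1))\,\frac{\sigma^2s\log^2L}{n}.$$
*The upper bound holds on every connected network and is attained in polynomial time.*

The proof is given in Appendix C. For comparison, the classical error for a single $s$-sparse vector is $2\sigma^2s\log L/n$ (Donoho et al. 1992). Replacing an exact proxy by an arbitrarily long chain of small ones costs a factor of $\frac12\log L$.

### 4.7. Remarks

*Other networks:* If at most $w$ sites lie at each distance from the gold site, Theorem 3 holds with $wn$ in place of $n$. To see this, assign parameters according to distance.

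*Average error:* Apply Lemma 3 once, with $r=0$, $\gamma=1/4$ and $W\asymp L$. The mean squared error over the window is then $O(\sigma^2s\ell^3/n)$ as soon as $n\ge Cs\ell^3$. The extra cost in (1) arises only when accuracy is required at a designated site.

## 5. Discussion and Conclusions

Sparse transfer does not need a data-rich proxy or a common center. A connected network of small sites suffices. In Example 1, our guarantee holds in each week after the first $d/s$ and uses only the latest $d/s$ weeks of data.

The results suggest three practical points. Sites should retain or exchange more than their sparse corrections (Theorem 1). Information about feature distributions, which requires no labels, changes the order of the label requirement (Theorems 3 and 4). A network whose neighborhoods grow quickly also restores the exponential saving (Corollary 1).

Our analysis assumes Gaussian data, a known network and a known sparsity bound. We have not closed the factor of two between the exponents in (1). We have also not determined the smallest $n$ for which Theorem 4 holds.

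## Appendix A. Baseline Estimators

Let $\alpha^2=c_1\sigma^2/(n\log d)$, where $c_1$ is a small absolute constant. The constants $C$ below do not depend on $c_1$. Write $\mathbf e_j$ for the $j$th basis vector.

**Lemma 6.** *Let $Q$ be the law of one site's data with covariance $I$ and any coefficient vector $\beta$. Let $F_j$ be the likelihood ratio of $\beta+\alpha\mathbf e_j$ relative to $Q$. If $Z$ is a $B$-bit message from that site and $f_j=\mathbb E_Q[F_j\mid Z]-1$, then*
$$\frac1d\sum_j\mathbb E_Qf_j^2\le C\Big(\frac{B+1}d+\frac1{n\log^2d}\Big).$$

*Proof.* Let $X^{(j)}$ be column $j$ of the design and $\varepsilon=Y-X\beta$. Then
$$F_j=\exp\big\{(\alpha\,\varepsilon^\top X^{(j)}-\alpha^2\|X^{(j)}\|_2^2/2)/\sigma^2\big\}.$$
Given $\varepsilon$, the $F_j$ are independent and identically distributed. Gaussian integration gives
$$\mathbb EF_j^k=\big(1-k(k-1)\alpha^2/\sigma^2\big)^{-n/2},\qquad\mathbb E[F_1F_2]=(1-\alpha^4/\sigma^4)^{-n/2}.\tag6$$
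Take $k=2+\lceil2\log_2d\rceil$. Since $n\ge\log d$ and $c_1$ is small, $\mathbb EF_j^k\le d$. Hence $\mathbb E(F_j-2)_+^2\le2^{2-k}d\le1/d$.

Decompose $F_j-1=V_j+V_j'+V''$, where $V_j$ and $V_j'$ are $\min\{F_j,2\}$ and $(F_j-2)_+$ centered given $\varepsilon$, and $V''=\mathbb E[F_1\mid\varepsilon]-1$. We have $\mathbb E(V_j')^2\le1/d$. By (6),
$$\mathbb E(V'')^2=\mathbb E[F_1F_2]-1\le C/(n\log^2d).$$

For $V=(V_j)_j$, Hoeffding's lemma applied given $\varepsilon$ yields $\mathbb Ee^{w^\top V}\le e^{\|w\|_2^2/2}$. Take $w=\mathbb E[V\mid Z=z]$. Jensen's inequality gives $Q(Z=z)\,e^{\|w\|_2^2}\le e^{\|w\|_2^2/2}$, so $\|w\|_2^2\le2\log(1/Q(Z=z))$. Averaging over $z$, we get $\mathbb E\|\mathbb E[V\mid Z]\|_2^2\le2B$. Combining the three parts proves the lemma. ∎

*Proof of Theorem 1.* Let
$$W=\big\lceil c_1\min\{d/(B+s),\ n\log d\}\big\rceil,\qquad K=sW\le2c_1d.$$
Draw $J_1,\dots,J_K$ independently and uniformly from $[d]$. Set $\beta_t^*=\alpha\sum_{k\le s(W+1-t)}\mathbf e_{J_k}$ for $t\le W$, and $\beta_t^*=0$ otherwise. We may condition on any randomness used by the protocol.

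Fix $k$ and all locations except $J_k$. Let $P_j$ be the law of the messages and the gold data when $J_k=j$. Let $Q$ be their law when change $k$ is deleted. As the sites speak, the likelihood ratio of $P_j$ to $Q$ is a $Q$-martingale that is multiplied by a factor $1+f_{t,j}$ at site $t$. Apply Lemma 6 to sites $2,\dots,W$, conditionally on earlier messages. For the gold site, use the second moment in (6). This gives
$$\frac1d\sum_j\sum_t\mathbb E_Qf_{t,j}^2\le Cc_1.$$

Stop the martingale when it first leaves $[1/2,3/2]$, and call the stopped value $\Xi_j$. Orthogonality of increments gives $\mathbb E_Q(\Xi_j-1)^2\le\frac94\sum_t\mathbb E_Qf_{t,j}^2$. Also $(1-dP_j/dQ)_+\le2|\Xi_j-1|$. The total variation distance between $P_j$ and $Q$, averaged over $j$, is therefore at most $C\sqrt{c_1}$.

Let $\mathcal I$ index the $2K$ largest entries of $\hat\beta$. For small $c_1$,
$$\Pr[J_k\in\mathcal I]\le2K/d+C\sqrt{c_1}\le1/4.$$
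So with probability at least $1/2$, at least $K/2$ changes lie outside $\mathcal I$. On this event there are two cases. If all entries outside $\mathcal I$ are at most $\alpha/2$, those changes contribute squared error at least $K\alpha^2/8$. Otherwise all entries in $\mathcal I$ exceed $\alpha/2$, and at least $K$ of them lie off the support of $\beta_1^*$. In both cases the squared error is at least $K\alpha^2/8$, which proves the theorem. ∎

## Appendix B. Missing Lemmas

*Proof of Lemma 1.* We first show that for centered jointly Gaussian $U,V$ with $\mathbb EV^2\le1$, and every real $\lambda$,
$$\mathbb E\exp\big\{\lambda(UV-\mathbb EUV)-\lambda^2U^2-16\lambda^2\mathbb EU^2\big\}\le1.\tag7$$
By scaling, assume $\mathbb EU^2=1$, and let $\rho=\mathbb EUV$. Integrating first over $V$ given $U$ yields
$$\mathbb Ee^{\lambda UV-\lambda^2U^2}\le D^{-1/2},\qquad D=(1-\lambda\rho)^2+\lambda^2\ge\tfrac12.$$
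If $|\lambda|\ge1$, then $D\ge1$ and $-\lambda\rho\le\lambda^2$. If $|\lambda|\le1$, then $-\log D\le(1-D)+(1-D)^2/D\le2\lambda\rho+32\lambda^2$. In both cases (7) follows.

Write $|v|^2=\sum_t\|v_t\|_2^2=W\|v\|^2$. Group the Haar functions into at most $2\ell$ levels: the constant comes first, followed by one level for each support length, in decreasing order. Within a level, the supports partition the window.

Let $\mathcal M_j\subset\mathcal M(q)$ consist of the profiles that use only level $j$. Let $J$ be the support of a Haar function of level at most $j$. The members of $\mathcal M_j$ supported on $J$ form a union of at most $e^{q|J|\ell}$ subspaces, each of dimension at most $q|J|$. Their unit spheres have $1/4$-nets with at most $e^{4q|J|\ell}$ points in total. Below, unindexed sums run over all observations $x$ in the fold, and $t$ is the site of $x$.

*One level.* Suppose that $|w|=1$ and $w$ uses a single Haar function, with support $J$. Then $N^{-1}\sum(x^\top w_t)^2$ is an average of $N|J|$ independent squared Gaussians of variance at most $\kappa$. It is at most $C$ except with probability $e^{-20N|J|}$. The same holds with $M_tx$ in place of $x$. Since $N\ge q\ell$, we can take a union bound over the nets. Adding over disjoint supports then gives
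$$\sum\big[(x^\top w_t)^2+((M_tx)^\top w_t)^2\big]\le CN|w|^2\qquad\text{for all }j\text{ and }w\in\mathcal M_j.\tag8$$

*Two levels.* Let $j\le j'$. Suppose that $v\in\mathcal M_j$ uses a single Haar function with support $J$, that $w\in\mathcal M_{j'}$ is supported on $J$, and that $|v|=|w|=1$. Apply (7) to each observation with
$$U=(M_tx)^\top w_t,\qquad V=\sqrt{|J|/\kappa}\;x^\top v_t,\qquad\lambda=\pm\sqrt{y/N},\qquad y=20q|J|\ell.$$
By Markov's inequality, except with probability $2e^{-y}$,
$$\Big|\sum(UV-\mathbb EUV)\Big|\le|\lambda|\sum(U^2+16\,\mathbb EU^2)+y/|\lambda|.$$
On the event (8), the right side is at most $C\sqrt{yN}$. A union bound over pairs of net points gives, for all such $v$ and $w$,
$$\Big|\sum_tw_t^\top(\hat S_t-S_t)v_t\Big|\le C\sqrt{q\ell/N}\,|v|\,|w|.\tag9$$
Summing over $J$ and using Cauchy–Schwarz extends (9) to all $v\in\mathcal M_j$ and $w\in\mathcal M_{j'}$. Exchanging $x$ and $M_tx$ covers the case $j>j'$.

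*Inherited error and noise.* Repeat the last argument with $J=[W]$ and $V=(x^\top r+\varepsilon)/\sqrt{\kappa\|r\|^2+\sigma^2}$. For all $j$ and $w\in\mathcal M_j$, this gives
$$|\langle w,(\hat S-S)r+\xi\rangle|\le C\sqrt{q\ell/N}\,(\|r\|+\sigma)\|w\|.$$

Finally, decompose $v,w\in\mathcal M(q)$ into their orthogonal levels. By Cauchy–Schwarz this costs a factor of at most $2\ell$. There are $W\le L$ Haar functions, so the total failure probability is at most $14L\ell\,e^{-12\ell}\le e^{-5\ell}$. ∎

*Proof of Lemma 2.* By orthogonality it suffices to treat one Haar coefficient. So let $v\in\mathbb R^d$ have support $S^*$ with $|S^*|\le k$, and let $z^+$ keep a set $S$ of $\omega k<d$ entries of $z$. (If $\omega k\ge d$, then $z^+=z$.) Let $\tau$ be the smallest retained magnitude, and put $j=|S^*\setminus S|$.

The left side of the claim is at most $\tau\sqrt j\,\|v_{S^*\setminus S}\|_2$. Since $|S\setminus S^*|\ge\omega k-k+j\ge\omega j$,
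$$\|v-z^+\|_2^2\ge\|v_{S^*\setminus S}\|_2^2+\omega j\tau^2\ge2\sqrt\omega\,\tau\sqrt j\,\|v_{S^*\setminus S}\|_2.\qquad∎$$

*Proof of Lemma 5.* Put $E=\Gamma-I$, $E'=\Gamma'-I$, $\rho=u^\top u'$ and $\pi=p^\top p'$. Then
$$EE'=\rho\,(au+p)(au'+p')^\top+\pi\,uu'^\top.$$
A $2\times2$ determinant gives
$$\det(I-EE')=(1-\rho\pi)^2-a^2\rho^2\ge(1-\chi)^2>0.$$
Hence the symmetric matrix $\Gamma^{-1}+\Gamma'^{-1}-I=\Gamma^{-1}(I-EE')\Gamma'^{-1}$ is nonsingular. It remains nonsingular as $E$ and $E'$ are scaled continuously to zero, where it equals $I$. It is therefore positive definite, and Gaussian integration gives $\mathbb E[ff']=\det(I-EE')^{-1/2}$. ∎

## Appendix C. Proof of Theorem 4

Fix $\delta\in(0,1/2)$. Constants may depend on $\delta$, which is sent to zero after $L\to\infty$.

### C.1. Upper Bound

*Pilot estimates.* Run the telescoping estimator with known covariances on $\lceil\delta n\rceil$ observations per site. Use $W_i=2^i$, up to the largest power of two $W\le L$. Then $H\le Cs\ell^8$.

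By (4) and Markov's inequality, with probability $1-o(1)$ every stage has $\|e^{(i)}\|^2\le\sigma^2/\sqrt\ell$. Let $\tilde\beta_t$ be the fit at site $t$ from the smallest window containing $t$, and put $e_t=\beta_t^*-\tilde\beta_t$. On this event,
$$\sum_{t\le a}\|e_t\|_2^2\le4a\sigma^2/\sqrt\ell\qquad\text{for all }a\le W.\tag{10}$$
We condition on pilots satisfying (10).

*The estimator.* Using the remaining $n'$ observations per site, define for $a\le W$
$$\bar z_a=\frac1a\sum_{t\le a}\Big[\tilde\beta_t+\frac1{n'}\Sigma_t^{-1}X_t^\top(Y_t-X_t\tilde\beta_t)\Big],\qquad\lambda_a^2=\frac{2(1+\delta)\sigma^2\log(W/a)}{n'a}.$$
Let $\mathcal A$ consist of $W$ and the integers $\lceil(1+\delta)^k\rceil\le W$ with $k\ge0$, so that $|\mathcal A|\le C\ell$. Start from $\hat\beta=\bar z_W$. For $a\in\mathcal A$ in decreasing order, project each coordinate $\hat\beta_j$ onto $[\bar z_{a,j}-\lambda_a,\ \bar z_{a,j}+\lambda_a]$.

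*Noise.* Let $\zeta_a=\bar z_a-a^{-1}\sum_{t\le a}\beta_t^*$. Its $j$th entry is an average of $n'a$ independent terms $UV-\mathbb EUV$, where $U=(\Sigma_t^{-1}x)_j$ and $V=x^\top e_t+\varepsilon$. Here $\mathbb EU^2\le1$, $\ \mathbb EUV=e_{t,j}$, and $\nu_t:=\mathbb EV^2\le\sigma^2+\kappa\|e_t\|_2^2$.

For standard Gaussians with correlation $\rho$, the product has moment generating function $[(1-\lambda(1+\rho))(1+\lambda(1-\rho))]^{-1/2}$. Rescaling and expanding the logarithm gives
$$\log\mathbb Ee^{\lambda(UV-\mathbb EUV)}\le\frac{\lambda^2(\nu_t+e_{t,j}^2)}{2(1-2|\lambda|\sqrt{\nu_t})}\qquad\text{when }2|\lambda|\sqrt{\nu_t}<1.$$

Put $Z=\sqrt{n'a}\,\zeta_{a,j}/\sigma$. By (10), for large $L$ we have $\nu_t\le4a\sigma^2$ for $t\le a$, and the average of $\nu_t+e_{t,j}^2$ over $t\le a$ is $(1+o(1))\sigma^2$. Since $\ell/n\to0$, it follows that
$$\mathbb Ee^{uZ}\le e^{(1+\delta)u^2/2}\qquad\text{for }|u|\le3\sqrt\ell.$$
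Take $\tau=\sqrt{2(1+\delta)\log(W/a)}$ and $u=1+\tau/(1+\delta)$. Then $\mathbb E(|Z|-\tau)_+^2\le\mathbb Ee^{u(|Z|-\tau)}\le2e\,a/W$. Thus
$$\mathbb E\zeta_{a,j}^2\le\frac{C\sigma^2}{na},\qquad\mathbb E(|\zeta_{a,j}|-\lambda_a)_+^2\le\frac{C\sigma^2}{nW}.\tag{11}$$

*Error.* Let $a_j\le W$ be the largest $a$ such that coordinate $j$ of $\beta_t^*$ is constant on $[a]$. A spanning tree of $[a+1]$ has $a$ edges, so
$$\#\{j:a_j\le a\}\le sa\qquad(a<W).\tag{12}$$
Let $\bar a_j\ge a_j/(1+\delta)$ be the largest element of $\mathcal A$ not exceeding $a_j$.

After the projection at $\bar a_j$, the error in coordinate $j$ is at most $\lambda_{\bar a_j}+|\zeta_{\bar a_j,j}|$. Each later projection, at some $a<\bar a_j$, leaves an error no greater than the larger of the previous error and $(|\zeta_{a,j}|-\lambda_a)_+$. Hence
$$\|\hat\beta-\beta_1^*\|_2\le\Big(\sum_j\lambda_{\bar a_j}^2\Big)^{1/2}+\Big(\sum_j\zeta_{\bar a_j,j}^2\Big)^{1/2}+\Big(\sum_{a\in\mathcal A}\sum_j(|\zeta_{a,j}|-\lambda_a)_+^2\Big)^{1/2}.$$
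By (11) and (12), the last two sums have expectation $O(\sigma^2s\ell/n)$, which is of lower order. Since $\lambda_a$ decreases to $\lambda_W=0$, (12) bounds the first sum by
$$\frac{2(1+\delta)^2\sigma^2s}{n'}\sum_{a<W}\frac{\log((1+\delta)W/a)}a=\Big(\frac{(1+\delta)^2}{1-\delta}+o(1)\Big)\frac{\sigma^2s\log^2L}n.$$
Markov's inequality completes the upper bound. ∎

### C.2. Lower Bound

Take $\Sigma_t=I$. For each integer $1\le a\le L/\log^3L$, introduce $s$ changes that are present exactly at sites $1,\dots,a$. Place each one independently and uniformly in its own group of $G_a$ coordinates, with size $\alpha_a>0$, where
$$G_a=\Big\lfloor\frac L{2a\log L}\Big\rfloor,\qquad\alpha_a^2=\frac{2(1-\delta)\sigma^2\log G_a}{na}.$$
The groups fit in $[d]$, and $\min_aG_a\to\infty$. Moreover,
$$\|\beta_1^*\|_2^2=s\sum_a\alpha_a^2=(1-\delta+o(1))\,\sigma^2s\log^2L/n.$$

Consider one change, with location $J$, size $\alpha$ and group size $G$. Condition on all other locations, and let $Q$ be the law with this change deleted. Under the true law, the log-likelihood ratio relative to $Q$ is
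$$\big(\alpha\,\varepsilon^\top X^{(J)}+\alpha^2\|X^{(J)}\|_2^2/2\big)/\sigma^2,$$
computed on $na$ observations. It has mean $(1-\delta)\log G$ and variance $O(\log G)$. So it exceeds $(1-\delta/2)\log G$ with probability $o(1)$.

Let $w$ be the restriction of $\hat\beta$ to the group. Call the change *found* if $\|w-\alpha\mathbf e_J\|_2^2\le(1-\delta)\alpha^2$. In that case $2\alpha w_J\ge\|w\|_2^2+\delta\alpha^2$, so $w_J\ge\sqrt\delta\,\|w\|_2>0$. At most $1/\delta$ coordinates of $w$ have this property. Changing measure to $Q$, under which the data are independent of $J$, gives
$$\Pr[\text{found}]\le o(1)+G^{1-\delta/2}\cdot\frac1{\delta G}=o(1),$$
uniformly over the changes.

By Markov's inequality, with probability $1-o(1)$ the found changes carry an $o(1)$ fraction of $\|\beta_1^*\|_2^2$. Every other change contributes more than $(1-\delta)\alpha^2$ to the squared error. Hence
$$R^*\ge\big((1-\delta)^2-o(1)\big)\,\sigma^2s\log^2L/n.\qquad∎$$
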